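\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dv}{\operatorname{div}}

\title{Sharp Integrability of All Hessian Minors in the $L^2$ Optimal Transport Problem with Applications to Image Morphing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much an optimal transport map can distort $k$-dimensional volumes when its densities are only bounded above and below. If $\Psi$ is strictly convex and $\lambda\le\det D^2\Psi\le\Lambda$, we prove that the minors of $D^2\Psi$ of every order lie locally in weak $L^p$, where $p=(\sqrt\Lambda+\sqrt\lambda)/(\sqrt\Lambda-\sqrt\lambda)$. This exponent was recently found for the entries of the Hessian, and it is optimal for each order from $1$ to $d-1$. In the periodic case we obtain an inequality with the best constant, which is independent of the dimension. The proof deforms $\Psi$ into a quadratic function by a parabolic equation along which a functional of Burkholder type increases. As consequences, we find the largest volume on which the Hessian can equal a given unimodular matrix, we decide which products of powers of its eigenvalues are integrable, and we give a sharp bound on the size of the low density regions created by displacement interpolation.
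\end{abstract}

\section{Introduction}

Let $f$ and $g$ be probability densities in dimension $d\ge2$. By Brenier's theorem \cite{B}, the cheapest way to move $f$ onto $g$ for the quadratic cost is the gradient of a convex function $\Psi$, which solves the Monge-Amp\`ere equation $g(\nabla\Psi)\det D^2\Psi=f$. Saumier, Agueh and Khouider \cite{SAK} solve this equation on the torus by a damped Newton method and use the solution to warp one image into another. Their analysis needs smooth densities, and it rests on a priori estimates which, as they show in a table, deteriorate quickly with the dimension and with the contrast of the densities. For a rough image, the only information at hand is
\begin{equation}\label{MA}
0<\lambda\le\det D^2\Psi\le\Lambda .
\end{equation}
It is therefore natural to ask exactly which deformations are compatible with (\ref{MA}). Throughout the paper, $\lambda<\Lambda$ and
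\[
\kappa=\sqrt{\Lambda/\lambda},\qquad \theta=\sqrt{\lambda\Lambda},\qquad p=\frac{\kappa+1}{\kappa-1}.
\]

The distortion of lengths is now understood. Strictly convex solutions of (\ref{MA}) are $C^{1,\alpha}$ (Caffarelli \cite{C2}), but their Hessian can be unbounded (Wang \cite{W}). They belong to $W^{2,1}_{\rm loc}$ (De Philippis and Figalli \cite{DF}), and even to $W^{2,1+\varepsilon}_{\rm loc}$ \cite{DFS,Sc}. In 2026, Lu, Yan, Yu and Zhou \cite{LYYZ} for $d=2$, and then Liu and Lu \cite{LL} for all $d$, proved the sharp statement that $D^2\Psi$ is locally in weak $L^p$. Wu \cite{Wu} carried it up to the boundary of smooth uniformly convex domains. These results control the largest eigenvalue of the Hessian and, after a Legendre transform, the smallest one. They do not say how rarely several eigenvalues are large together. For a minor of order $k$, multiplying these bounds gives only the exponent $p/\min(k,d-k)$, which may be less than $1$.

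In this paper we show that no such loss occurs: \emph{the minors of every order lie in weak $L^p$}. This holds on the torus with constants independent of $d$ and $k$ (Theorem \ref{main}), and locally for every strictly convex solution (Theorem \ref{local}). It determines the joint behaviour of all the eigenvalues. For instance, if $\lambda\Lambda=1$ and $M$ is a positive definite matrix with determinant $1$ and eigenvalues $\ell_i$, then the supremum over periodic solutions of the volume fraction of $\{D^2\Psi=M\}$ is exactly
\[
\prod_{i=1}^d\max(1,\ell_i)^{-p}.
\]
It also controls McCann's interpolation between $f$ and $g$, whose Jacobian involves minors of all orders. The set where the interpolated density is below $\varepsilon$ has volume $O(\varepsilon^{p-1})$, uniformly in the dimension, and this power is optimal. For $k=1$ and $k=d-1$, hence for all minors if $d\le3$, the exponent is that of \cite{LYYZ,LL} and we give a different proof. To our knowledge, the orders $2\le k\le d-2$ are new.

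We do not use the truncation arguments of \cite{LYYZ,LL}. Instead, we find a parabolic Monge-Amp\`ere equation which preserves (\ref{MA}) and increases a weighted $L^p$ norm of each principal minor. The functional is modelled on Burkholder's function \cite{Bu}, and our inequality is an analogue of the theorem of Astala, Iwaniec, Prause and Saksman \cite{AIPS} on planar quasiconformal maps. For linear problems, the idea of combining such functions with a heat flow is due to Petermichl, Nazarov and Volberg \cite{PV,NV}. We compute after a partial Legendre transform, as is done in \cite{LYYZ,LL} and, for several variables at once, by Streets and Warren \cite{SW}. Our examples are staircase laminates in the sense of Faraco \cite{Fa}.

Section \ref{sec2} fixes the notation and recalls some background. Section \ref{sec3} introduces the flow and proves the periodic estimate, which is localized in Section \ref{sec4}. Section \ref{sec5} contains the examples and applications, and Section \ref{sec6} some final remarks.

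\section{Problem setting}\label{sec2}

We identify $\Omega=[0,1]^d$ with the torus. Inequality (\ref{MA}) is meant in the sense of Alexandrov: the Monge-Amp\`ere measure of $\Psi$ has a density $F$ with values in $[\lambda,\Lambda]$. We write $\cP(\lambda,\Lambda)$ for the set of convex solutions such that $\Psi-|x|^2/2$ is $1$-periodic. For these, $\int_\Omega F=1$, so that $\lambda\le1$ and $\theta\le\kappa$. The link with transport is the following result of Cordero-Erausquin \cite{CE}, which relies on Caffarelli's theory (see also \cite{Fi}).

\begin{thm}\label{CE}
Let $f,g$ be $1$-periodic probability densities with $0<m_f\le f\le M_f$ and $0<m_g\le g\le M_g$. Up to a constant, there is a unique convex $\Psi$ such that $\Psi-|x|^2/2$ is $1$-periodic and $\nabla\Psi$ pushes $f$ to $g$. It is $C^1$ and strictly convex, and it belongs to $\cP(m_f/M_g,M_f/m_g)$. It is smooth if $f$ and $g$ are smooth.
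\end{thm}

Any $\Psi\in\cP(\lambda,\Lambda)$ transports $F$ to $1$. By mollifying $F$ and using compactness and uniqueness, we obtain smooth $\Psi_j\in\cP(\lambda,\Lambda)$ with $\Psi_j\to\Psi$ uniformly and $F_j\to F$ a.e.

For a linear subspace $E\subset\R^d$, let $\Delta_E\Psi$ be the determinant of the restriction to $E$ of the quadratic form $D^2\Psi$, which exists a.e. Empty determinants equal $1$. The coordinate subspaces give the principal minors $\Delta_I\Psi$, $I\subset\{1,\dots,d\}$. Since exterior powers of $D^2\Psi$ are nonnegative, the minor with rows $I$ and columns $J$ is at most $(\Delta_I\Psi+\Delta_J\Psi)/2$ in absolute value. It is thus enough to estimate $\Delta_E\Psi$.

\begin{lem}\label{limit}
Let smooth convex functions $\Psi_j$ converge locally uniformly to $\Psi$. If the functions $\Delta_E\Psi_j$ are locally equi-integrable, they converge to $\Delta_E\Psi$ weakly in $L^1_{\rm loc}$.
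\end{lem}

\begin{proof}
For $z\in E^\perp$, let $\mu_z$ be the Monge-Amp\`ere measure of the restriction of $\Psi$ to $z+E$. Monge-Amp\`ere measures are weakly continuous under locally uniform convergence \cite{Fi}, and their local masses are controlled by the Lipschitz constants. Hence $\Delta_E\Psi_j\,dx$ converges weakly to $\int\mu_z\,dz$. By equi-integrability this measure is absolutely continuous, and so is $\mu_z$ for a.e.\ $z$. The density of $\mu_z$ is then the pointwise Hessian determinant \cite{Mc}, which is $\Delta_E\Psi$ a.e.
\end{proof}

When $\Psi$ is smooth, $(\Psi^{ij})$ denotes the inverse of $D^2\Psi$, and $|\cdot|_\Psi$ is the norm of a tensor in the Riemannian metric $D^2\Psi$. Thus $|\nabla v|_\Psi^2=\Psi^{ij}v_iv_j$.

\section{The periodic estimate}\label{sec3}

\subsection{Construction of the flow}

The speed we would like to use is $\gamma_0(r)=(r-1)/\max(1,r)$. To make it smooth at $r=1$, fix a smooth even function $\chi:\R\to[0,1]$, equal to $1$ near $0$ and supported in $[-1,1]$, and set
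\[
\gamma(r)=\gamma_0(r)+\chi(\delta^{-1}\log r)\,\big(\log r-\gamma_0(r)\big).
\]
Then $\gamma(1/r)=-\gamma(r)$. For $r\ge1$ put $\sigma=1-1/r$ and $\omega=r^2\gamma'(r)$. We have
\begin{equation}\label{gam}
\begin{array}{lll}
\gamma=\sigma,&\omega=1&\text{if } r\ge e^\delta,\\
\gamma=\sigma+O(\sigma^2),\quad&\omega=1+O(\sigma)\quad&\text{if } 1\le r\le e^\delta,
\end{array}
\end{equation}
with constants independent of $\delta\in(0,1)$. We take $\delta$ small, depending only on $p$, so that $\gamma'>0$, $|\gamma|<1$ and Lemma \ref{forms} below holds. The flow is
\begin{equation}\label{flow}
\Psi_t=\gamma\big(\theta^{-1}\det D^2\Psi\big).
\end{equation}
The Dirichlet case of the next lemma will be needed in Section \ref{sec4}.

\begin{lem}\label{exist}
Let $\Psi_0$ be a convex solution of (\ref{MA}). Assume either that
\begin{enumerate}
\item[(i)] $\Psi_0\in\cP(\lambda,\Lambda)$ is smooth, or that
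\item[(ii)] $\Psi_0\in C^\infty(\overline D)$ for a bounded, smooth, uniformly convex domain $D$, with $\Psi_0=0$ on $\partial D$ and $\det D^2\Psi_0=\theta$ near $\partial D$.
\end{enumerate}
Then (\ref{flow}) has a smooth convex solution for all $t\ge0$ which starts from $\Psi_0$, keeps the periodic or zero boundary condition, and satisfies (\ref{MA}). In case (i), $D^2\Psi$ tends uniformly to the identity as $t\to\infty$.
\end{lem}

\begin{proof}
The equation is parabolic at $\Psi_0$, and in case (ii) the compatibility conditions hold to all orders. A smooth solution therefore exists for a short time, and it remains to prove a priori bounds. In this proof, unnamed constants may depend on $\Psi_0$ and $D$.

Put $v=\Psi_t$ and write (\ref{flow}) as $\log\det D^2\Psi=\Theta(v)$, with $\Theta'>0$. Let $\cL=\Psi^{ij}\partial_{ij}-\Theta'(v)\partial_t$. For a unit vector $e$, differentiation gives
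\[
\cL v=0,\qquad \cL\Psi_e=0,\qquad \cL\Psi_{ee}=|D^2\Psi_e|_\Psi^2+\Theta''(v)v_e^2 .
\]
In case (ii), $v=0=\gamma(1)$ on $\partial D$. In both cases the maximum principle keeps $v$ in $[\gamma(1/\kappa),\gamma(\kappa)]$, which is (\ref{MA}). Choose $C_1=C_1(\kappa)$ with $2C_1\ge1+|\Theta''|$ on this interval.

At a given point, take linear coordinates which are orthonormal for $D^2\Psi$ and whose first axis is parallel to $e$. Then
\[
\cL\log\Psi_{ee}=\sum_{i,j}\Psi_{1ij}^2-\sum_j\Psi_{11j}^2+\Theta''v_1^2\ge\sum_{j\ge2}\Psi_{11j}^2-|\Theta''|\,|\nabla v|^2_\Psi .
\]
Let $\nabla'$ be the part of the gradient orthogonal to $e$ in the metric $D^2\Psi$. Since $\cL v^2=2|\nabla v|^2_\Psi$, the function $Z=\log\Psi_{ee}+C_1v^2$ satisfies
\begin{equation}\label{Z}
\cL Z\ge|\nabla'\log\Psi_{ee}|_\Psi^2+|\nabla v|_\Psi^2\ge0 .
\end{equation}
In case (i) this bounds $D^2\Psi$ uniformly in time.

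In case (ii) we also need a bound on $\partial D$, for which we follow \cite{CNS}. Comparison with multiples of a uniformly convex defining function of $D$ bounds the outer normal derivative of $\Psi$ above and away from zero. So $\nabla\Psi$ is bounded, and the tangential Hessian is bounded above and away from zero. Choose coordinates at a boundary point in which $\partial D$ is $x_d=\frac12\sum_{i<d}c_ix_i^2+O(|x|^3)$. For $i<d$, the function $G=\Psi_i+c_ix_i\Psi_d$ satisfies $\cL G=0$. Since $|x|^2\le Cx_d$ in $D$, we have $|G|\le Cx_d$ on $\partial D$ and at $t=0$. As $\cL x_d=0$, this holds everywhere, and so $|\Psi_{id}(0,t)|\le C$. Now (\ref{MA}) bounds $\Psi_{dd}(0,t)$, and (\ref{Z}) bounds $D^2\Psi$ in $D$.

By (\ref{MA}), the operator $\cL$ is now uniformly parabolic. The Krylov--Safonov estimate \cite{Li} bounds a H\"older norm of $v$, and hence of $\det D^2\Psi$. The elliptic Schauder estimates for the Monge-Amp\`ere equation (\cite{C1} in the interior, \cite{TW} up to the boundary) bound $D^2\Psi(\cdot,t)$ in $C^\alpha$. Interpolation with $|\Psi_t|\le1$ makes $D^2\Psi$ H\"older continuous in time as well. Linear parabolic Schauder theory then bounds all higher derivatives, so the solution is global.

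In case (i), the Harnack inequality shows that the oscillation of $v$ tends to $0$. Since $\det D^2\Psi$ has mean $1$, it tends to $1$. Any limit of $D^2\Psi$ has determinant $1$ and mean trace $d$, so it is the identity by the arithmetic-geometric mean inequality.
\end{proof}

\subsection{A monotone functional}

Fix $1<q\le p$ and $a\ge0$, and let $m(\tau)=\tau^{-2}(\tau+a)^{1-q}$. For $A,B>0$ and $c=\min(A,B)$, define the symmetric functions
\[
W(A,B)=\int_c^\infty(2\tau-A-B)\,m(\tau)\,d\tau,\qquad
H(A,B)=2\int_c^\infty m(\tau)\frac{d\tau}\tau-m(c)\,|\gamma(B/A)| .
\]
We use them on the cone $\mathcal K=\{1/\kappa\le B/A\le\kappa\}$. We also set
\[
b(r)=\min(1,r)^{1-p}\big(\kappa-\max(r,1/r)\big),
\]
which is positive on $(1/\kappa,\kappa)$ and vanishes at both ends.

\begin{lem}\label{size}
On $\mathcal K$ we have $W\le 2c^{1-q}/(q(q-1))$. If $a=0$ and $q=p$, then $pW=A^{1-p}b(B/A)$. If $a=2/T$ with $T>0$, then $W\ge(T/4)^{q-1}(1-TA)_+$.
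\end{lem}

\begin{proof}
The first claim follows from $2\tau-A-B\le2(\tau-c)$ and $m\le\tau^{-q-1}$. The second is a direct integration, using $1+\kappa=2p/(p-1)$. For the third, $A+B\le(1+\kappa)c\le2qc/(q-1)$, so that
\[
(2\tau-A-B)\,m(\tau)\ge-\frac2{q-1}\Big(\frac\tau{\tau+a}\Big)^{q-1}\frac d{d\tau}\big[\tau^{-q}(\tau-c)\big].
\]
Integrating by parts gives $W\ge2a\int_c^\infty(\tau-c)\tau^{-2}(\tau+a)^{-q}d\tau\ge0$. If $c<a$, we keep only the range $\tau<a$ and find
\[
W\ge(2a)^{1-q}\Big(\log\frac ac-1+\frac ca\Big)\ge(2a)^{1-q}\Big(1-\frac{2c}a\Big),
\]
because $x\log x\ge2x-3$ for $x>0$. Finally, $c\le A$.
\end{proof}

The next lemma is the central step. In it, $\gamma$ stands for the function $\gamma(B/A)$, and a product of two differentials is a quadratic form in $(dA,dB)$.

\begin{lem}\label{forms}
The function $W$ is $C^2$ and $H$ is $C^1$. If $\delta$ is small enough in terms of $p$, then $H\ge0$ on $\mathcal K$, and the forms
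\[
R_1=dW_A\,d\gamma-d(BH)\,\frac{dB}B,\qquad R_2=-dW_B\,d\gamma-d(AH)\,\frac{dA}A
\]
are nonnegative at every point of $\mathcal K$.
\end{lem}

\begin{proof}
Exchanging $A$ and $B$ changes the sign of $\gamma$ and exchanges $R_1$ and $R_2$. We may therefore assume that $r=B/A\ge1$. Write $X=dA/A$, $Y=dB/B$, $m=m(A)$ and
\[
\nu=-\frac{Am'(A)}{m(A)}=2+(q-1)\frac A{A+a}\in[2,p+1].
\]
We have $W_B=-\int_A^\infty m(\tau)\,d\tau$ and $W_A=W_B+(B-A)m$. Hence
\begin{gather*}
dW_A=mB\,(Y-\nu\sigma X),\qquad dW_B=mA\,X,\\
d\gamma=\frac\omega r(Y-X),\qquad dH=-m(2-\nu\gamma)X-m\,d\gamma .
\end{gather*}
At $r=1$ these formulas give $dW_A=m\,dB$, $dW_B=m\,dA$ and $dH=-m(X+Y)$. They match their reflections, which proves the stated regularity. With $\eta=H/m$, substitution gives
\begin{align*}
R_1&=mA\Big[\omega\nu\sigma X^2-\big(2\omega+\omega\nu\sigma-r(2-\nu\gamma)\big)XY+(2\omega-r\eta)Y^2\Big],\\
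R_2&=mA\,(2-\nu\gamma-\eta)X^2 .
\end{align*}
Since $\nu$ is nondecreasing in $A$, we have $s^{-p-1}\le m(sA)/m(A)\le s^{-\nu}$ for $s\ge1$. Therefore
\begin{equation}\label{eta}
\frac2{p+1}-\gamma\le\eta\le\frac2\nu-\gamma .
\end{equation}

Suppose first that $e^\delta\le r\le\kappa$. Then $\omega=1$ and $\gamma=\sigma\le1-1/\kappa=2/(p+1)$, so $\eta\ge0$. Put $y=\nu\sigma/2\in[\sigma,1]$ and $z=r(1-y)=(1-y)/(1-\sigma)$, so that $1-y\le z\le1$. By (\ref{eta}), $\eta\le\frac2\nu(1-y)\le1-y$. Thus $R_2\ge0$ and
\[
R_1\ge mA\big[\,2yX^2-2(1+y-z)XY+(2-z)Y^2\,\big].
\]
The last form is diagonally dominant, since $0\le1+y-z\le\min(2y,\,2-z)$.

Suppose now that $1\le r\le e^\delta$, so that $\sigma\le\delta$. For small $\delta$, (\ref{gam}) and (\ref{eta}) give $0\le\eta\le1$ and $R_2\ge0$. In the bracket defining $R_1$, the coefficient of $X^2$ is at least $\sigma$, that of $Y^2$ is at least $1/2$, and that of $XY$ is $O(p\sigma)$. So $R_1\ge0$ once $p^2\delta$ is small.
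\end{proof}

Let $\Psi$ be a flow given by Lemma \ref{exist}. Fix a subspace $E$ and set
\[
\Delta=\Delta_E\Psi,\qquad A=\frac1\Delta,\qquad B=\frac{\det D^2\Psi}{\theta\Delta}.
\]
Then $(A,B)\in\mathcal K$ and $\Psi_t=\gamma(B/A)$. Let $\zeta=1$ in the periodic case, and let $\zeta\ge0$ belong to $C_c^\infty(D)$ in the Dirichlet case.

\begin{lem}\label{mono}
The functional $I(t)=\int\zeta\,W(A,B)\,\Delta\,dx$ satisfies
\[
I'(t)\ge-C(d,q,\kappa)\int\Delta^q\,|\nabla\zeta|_\Psi\,|D^3\Psi|_\Psi\,dx .
\]
In particular, it is nondecreasing in the periodic case.
\end{lem}

\begin{proof}
Write $x=(y,z)\in E\times E^\perp$, and take $\xi=\nabla_y\Psi$ and $z$ as new coordinates. By strict convexity this is a diffeomorphism onto an open set, and $d\xi\,dz=\Delta\,dx$. In the periodic case it commutes with integer translations, so it is a diffeomorphism of the torus, whatever $E$ is.

The partial Legendre transform $w(\xi,z,t)=\xi\cdot y-\Psi$ satisfies $\nabla_\xi w=y$, $\nabla_zw=-\nabla_z\Psi$ and $w_t=-\gamma$. The matrices
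\[
P=D_\xi^2w=\Psi_{yy}^{-1},\qquad Q=-D_z^2w=\Psi_{zz}-\Psi_{zy}\Psi_{yy}^{-1}\Psi_{yz}
\]
are positive definite, with $A=\det P$ and $B=\theta^{-1}\det Q$. In the new coordinates, the metric $D^2\Psi$ is $P\oplus Q$. Put $\widehat P=AP^{-1}$ and $\widehat Q=BQ^{-1}$. Up to a constant these are cofactor matrices of Hessians, so they are divergence free in $\xi$ and in $z$ respectively. Differentiating in time at fixed $(\xi,z)$, we get
\begin{equation}\label{evol}
A_t=-\dv_\xi(\widehat P\,\nabla_\xi\gamma),\qquad B_t=\dv_z(\widehat Q\,\nabla_z\gamma).
\end{equation}

The two determinants are also related at each fixed time. Let the indices $\alpha,\beta$ refer to $\xi$ and $i,j$ to $z$. The concavity of $\log\det$ gives
\[
P^{\alpha\beta}(\log B)_{\alpha\beta}\le-P^{\alpha\beta}Q^{ij}w_{\alpha\beta ij},\qquad
Q^{ij}(\log A)_{ij}\le Q^{ij}P^{\alpha\beta}w_{\alpha\beta ij}.
\]
When we add these inequalities, the fourth derivatives cancel. Multiplying by $AB$, we find
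\begin{equation}\label{compat}
B\dv_\xi(\widehat P\,\nabla_\xi\log B)+A\dv_z(\widehat Q\,\nabla_z\log A)\le0 .
\end{equation}
Now compute $\partial_tW$ from (\ref{evol}) and add $H\ge0$ times the left side of (\ref{compat}). The product rule yields
\begin{align*}
\partial_tW\ge{}&\dv_\xi\big[\widehat P(BH\nabla_\xi\log B-W_A\nabla_\xi\gamma)\big]+\dv_z\big[\widehat Q(AH\nabla_z\log A+W_B\nabla_z\gamma)\big]\\
&+\big[\widehat P\nabla_\xi W_A\cdot\nabla_\xi\gamma-\widehat P\nabla_\xi(BH)\cdot\nabla_\xi\log B\big]\\
&+\big[-\widehat Q\nabla_zW_B\cdot\nabla_z\gamma-\widehat Q\nabla_z(AH)\cdot\nabla_z\log A\big].
\end{align*}
If we diagonalize $\widehat P$ and $\widehat Q$ at a point, the last two lines become positive combinations of values of $R_1$ and $R_2$. By Lemma \ref{forms} they can be dropped. In the periodic case, integration gives $I'\ge0$.

In the Dirichlet case, we multiply by $\zeta$ and integrate by parts. At fixed $(\xi,z)$ the cutoff depends on time, with $\partial_t\zeta=-P^{-1}\nabla_\xi\zeta\cdot\nabla_\xi\gamma$. All the resulting integrands, taken against $d\xi\,dz$, are bounded by
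\[
C\big(|W|+A|W_A|+B|W_B|+ABH\big)\,|\nabla\zeta|_\Psi\big(|\nabla\log A|_\Psi+|\nabla\log B|_\Psi\big).
\]
The first parenthesis is at most $CA^{1-q}$, uniformly in $a$, because $m\le\tau^{-q-1}$. The last is at most $C|D^3\Psi|_\Psi$, because $\nabla\log\Delta$ and $\nabla\log\det D^2\Psi$ are the traces of $D^3\Psi$ over $E$ and over $\R^d$ in the metric $D^2\Psi$.
\end{proof}

\subsection{Proof of the estimate}

\begin{thm}\label{main}
Let $\Psi\in\cP(\lambda,\Lambda)$, let $F=\det D^2\Psi$, and let $E$ be any subspace of $\R^d$. Then
\begin{equation}\label{sharp}
\int_\Omega(\Delta_E\Psi)^p\,b(F/\theta)\,dx\le b(1/\theta),
\end{equation}
with equality for $\Psi=|x|^2/2$. Moreover, for every $T>0$,
\begin{equation}\label{tail}
\int_\Omega(\Delta_E\Psi-T)_+\,dx\le C_p\,T^{1-p},\qquad C_p=\frac{15\cdot4^{p-1}}{p(p-1)}.
\end{equation}
In particular $|\{\Delta_E\Psi>2T\}|\le C_pT^{-p}$, so every minor of $D^2\Psi$ lies in weak $L^p(\Omega)$.
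\end{thm}

\begin{proof}
Assume first that $\Psi$ is smooth, and start the flow from it. By Lemmas \ref{exist} and \ref{mono} with $q=p$,
\[
\int_\Omega W(A,B)\,\Delta\,dx=I(0)\le\lim_{t\to\infty}I(t)=W(1,1/\theta).
\]
For $a=0$ this is (\ref{sharp}), by Lemma \ref{size}. For $a=2/T$, the same lemma and $\theta\le\kappa$ give
\[
(T/4)^{p-1}\int_\Omega(\Delta-T)_+\,dx\le\frac{2\kappa^{p-1}}{p(p-1)} .
\]
Since $\kappa^{p-1}=\kappa^{2/(\kappa-1)}\le e^2$, we obtain (\ref{tail}).

In general, take the approximations $\Psi_j$ of Section \ref{sec2}. Their minors are equi-integrable by (\ref{tail}), so Lemma \ref{limit} applies. As $b(F_j/\theta)$ is bounded and converges a.e., the functions $b(F_j/\theta)^{1/p}\Delta_E\Psi_j$ also converge weakly in $L^1$, to $b(F/\theta)^{1/p}\Delta_E\Psi$. Both inequalities pass to the limit by convexity.
\end{proof}

\subsection{Remarks on the proof}

Neither $d$ nor $\dim E$ appears in (\ref{evol}) or (\ref{compat}). This is why all minors share the same exponent and the same constant.

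The choice of the speed matters. The usual flow $\Psi_t=\log\det D^2\Psi$ has the advantage of being concave. With that speed, however, the multiplier $H$ for $a=0$ and $q=p$ would be negative near the edges of $\mathcal K$, because $\log\kappa>2/(p+1)$, and (\ref{compat}) could not be used. The speed $\gamma_0$ makes $H$ vanish exactly on these edges. The loss of concavity is compensated by the term $C_1v^2$ in (\ref{Z}).

\section{Interior estimates}\label{sec4}

Call a convex domain $D$ normalized if $B_{1/2}\subset D\subset B_{2d}$, and let $D_\rho$ be the set of its points at distance at least $\rho$ from $\partial D$. We recall Caffarelli's description of sections \cite{C2,Fi}. There is $\mu=\mu(d,\lambda,\Lambda)\in(0,1/2]$ with the following property. Let $\Psi$ be a convex solution of (\ref{MA}) in a normalized $D$ which vanishes on $\partial D$. Let $\ell$ be its tangent affine function at $x_0\in D_\rho$, and let $0<h\le h_0$. Then the section $S_h=\{\Psi-\ell<h\}$ is compactly contained in $D$, and there is a matrix $L$ of determinant $1$ such that
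\begin{equation}\label{sections}
B_{1/C}\subset h^{-1/2}L^{-1}(S_h-x_0)\subset B_C,\qquad\|L\|+\|L^{-1}\|\le Ch^{\mu-1/2}.
\end{equation}
After this change of variables, $S_{h/2}$ is at distance at least $1/C$ from $\partial S_h$. Here $h_0\le1$ and $C$ depend only on $d,\lambda,\Lambda,\rho$.

\begin{lem}\label{smooth}
Let $\Psi$ be a smooth convex solution of (\ref{flow}) and (\ref{MA}) for $t\ge0$ in a normalized domain $D$, vanishing on $\partial D$. In $D_\rho\times(0,h_0]$ we have
\[
\|D^2\Psi\|+\|(D^2\Psi)^{-1}\|\le Ct^{2\mu-1},\qquad|D^3\Psi|_\Psi\le Ct^{-1/2},
\]
where $C=C(d,\lambda,\Lambda,\rho)$.
\end{lem}

\begin{proof}
Fix $(x_0,t_0)$ and apply (\ref{sections}) to $\Psi(\cdot,t_0)$ with $h=t_0$. The function
\[
u(y,s)=h^{-1}(\Psi-\ell)(x_0+h^{1/2}Ly,\;t_0+hs),\qquad-1\le s\le0,
\]
solves the same equation. It suffices to bound $D^2u$ and $D^3u$ at $(0,0)$, and we do so by Pogorelov's method, with the notation of Lemma \ref{exist} applied to $u$.

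Let $\phi=\frac12-u+2s$. Since $|u_s|\le1$, we have $\phi\le\frac12-u(y,0)+s$. On $\{\phi>0\}$, therefore, $s>-1/2$ and $y$ lies in the rescaled $S_{h/2}$. There $|\nabla u|\le C$, because $u(\cdot,s)$ is convex and $|u|\le2$ on the rescaled $S_h$. For a unit vector $e$ and $N=\max(2,8C_1^2)$, consider a maximum point in $\{\phi>0\}$ of
\[
Z+\tfrac12u_e^2+N\log\phi .
\]
We have $\nabla'u_e=0$, so at this point
\[
N|\nabla'\log\phi|_u^2=N^{-1}|\nabla'Z|_u^2\le|\nabla'\log u_{ee}|^2_u+|\nabla v|_u^2 .
\]
Also $|\nabla\log\phi|_u^2=|\nabla'\log\phi|_u^2+u_e^2/(\phi^2u_{ee})$, $\cL(u_e^2/2)=u_{ee}$ and $\cL\phi\ge-C$. Together with (\ref{Z}), this gives
\[
0\ge u_{ee}-\frac C\phi-\frac C{\phi^2u_{ee}} .
\]
Hence $\phi u_{ee}\le C$ at the maximum, and $\phi^Nu_{ee}\le C$ on $\{\phi>0\}$. Since $\phi\ge1/4$ on a backward cylinder of fixed size at $(0,0)$, the operator $\cL$ is uniformly parabolic there. The interior versions of the estimates at the end of the proof of Lemma \ref{exist} now bound $D^3u(0,0)$.
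\end{proof}

\begin{thm}\label{local}
Let $\Psi$ be a strictly convex Alexandrov solution of (\ref{MA}) in an open convex set $D$, and let $K\subset D$ be compact. There is a constant $C$ such that
\[
\int_K(\Delta_E\Psi-T)_+\,dx\le CT^{1-p}
\]
for all subspaces $E$ and all $T>0$. If $D$ is normalized and $\Psi=0$ on $\partial D$, then $C$ depends only on $d,\lambda,\Lambda$ and $\operatorname{dist}(K,\partial D)$.
\end{thm}

\begin{proof}
Let $\mathcal F$ be the family of all time slices of all flows given by Lemma \ref{exist}(ii) in normalized domains. Each member of $\mathcal F$ is the initial value of a flow which stays in $\mathcal F$. Call an exponent $q_0\ge1$ good if, for each $\rho>0$, the integrals $\int_{D_\rho}(\Delta_E\Psi)^{q_0}$ are bounded uniformly over $\Psi\in\mathcal F$ and $E$. The exponent $1$ is good. Indeed, on each slice parallel to $E$ the integral is the volume of a gradient image, and $|\nabla\Psi|\le C$ on $D_\rho$.

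Let $q_0<p$ be good, and put $q=\min(p,\,q_0+\mu/(2d))$. Choose $0\le\zeta\le1$ equal to $1$ on $D_{2\rho}$ and supported in $D_\rho$, with $|\nabla\zeta|\le C/\rho$. Along the flow starting from $\Psi\in\mathcal F$, Lemma \ref{smooth} gives
\[
|\nabla\zeta|_\Psi|D^3\Psi|_\Psi\le Ct^{\mu-1},\qquad\Delta^{q-q_0}\le Ct^{-\mu/2}\quad\text{in }D_\rho .
\]
By Lemma \ref{mono}, $I'(t)\ge-Ct^{\mu/2-1}$ on $(0,h_0]$, and this is integrable. Moreover $I(h_0)\le C$ by Lemmas \ref{size} and \ref{smooth}. So $I(0)\le C$, uniformly in $a$. Taking $a=2/T$, we obtain
\[
\int_{D_{2\rho}}(\Delta_E\Psi-T)_+\,dx\le CT^{1-q}.
\]
Thus every exponent in $[1,q)$ is good. After finitely many steps we reach $q=p$, which proves the theorem for $\mathcal F$.

For a general $\Psi$, cover $K$ by finitely many sections compactly contained in $D$. An affine change of variables replaces $\Delta_E$ by a bounded multiple of the minor on another subspace. By John's lemma we may thus assume that $D$ is normalized and $\Psi=0$ on $\partial D$. Approximate $D$ by smooth, uniformly convex, normalized domains $D_j$. Approximate $F$ in $L^1_{\rm loc}$ by smooth functions $F_j$ with values in $[\lambda,\Lambda]$ which equal $\theta$ near $\partial D_j$. The solutions of the corresponding Dirichlet problems are smooth up to the boundary \cite{CNS}, so they lie in $\mathcal F$, and they converge to $\Psi$ locally uniformly \cite{Fi}. Lemma \ref{limit} completes the proof.
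\end{proof}

\section{Examples and applications}\label{sec5}

\subsection{Extremal examples}

Here $\lambda=1/\kappa$ and $\Lambda=\kappa$. For the local problem this is no restriction, since $\Psi$ can be multiplied by a constant. We write $\ell_1\ge\dots\ge\ell_d$ for the eigenvalues of a symmetric matrix.

\begin{thm}\label{optimal}
Let $\cP=\cP(1/\kappa,\kappa)$.
\begin{enumerate}
\item[(a)] For every positive definite $M$ with $\det M=1$,
\[
\sup_{\Psi\in\cP}\big|\{x\in\Omega:D^2\Psi(x)=M\}\big|=\prod_{i=1}^d\max(1,\ell_i(M))^{-p}.
\]
\item[(b)] Let $s_1,\dots,s_d\in\R$. The product $\prod_i\ell_i(D^2\Psi)^{s_i}$ is integrable on $\Omega$ for all $\Psi\in\cP$ if and only if
\[
S:=\max_{i,j\ge1,\ i+j\le d}\Big(\frac{s_1+\dots+s_i}i-\frac{s_{d-j+1}+\dots+s_d}j\Big)<p .
\]
\item[(c)] There is $\Psi\in\cP$ such that $\Delta_{\{1,\dots,k\}}\Psi\notin L^p(\Omega)$ for every $1\le k\le d-1$.
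\end{enumerate}
\end{thm}

\begin{proof}
The upper bound in (a) is (\ref{sharp}), with $E$ spanned by the eigenvectors of $M$ whose eigenvalues exceed $1$.

For the sufficiency in (b), let $x_i=\log\ell_i-\frac1d\log F$. This is a nonincreasing sequence with sum zero. Put $X=\sum(x_i)_+$. The positive part of the sequence is $X$ times a convex combination of uniform probability vectors on initial segments. Its negative part has the same form with final segments, disjoint from the former. Hence $\sum s_ix_i\le SX$. Since $1\le e^X\le C\sum_I\Delta_I\Psi$, Theorem \ref{main} gives integrability when $S<p$.

The examples rest on a standard splitting. Let $\mathcal U$ be the open set of positive definite matrices with determinant in $(1/\kappa,\kappa)$. Suppose that $N=\beta N'+(1-\beta)N''$, where $0<\beta<1$, $N'-N''=c\,e\otimes e$ and $[N',N'']\subset\mathcal U$. Let $U$ be a bounded open set. Then there is an arbitrarily small $\varphi\in C_c^\infty(U)$, in the uniform norm, such that $N+D^2\varphi\in\mathcal U$ everywhere, and $N+D^2\varphi$ equals $N'$ and $N''$ on open sets whose measures are as close as we wish to $\beta|U|$ and $(1-\beta)|U|$. Indeed, take $\varphi=n^{-2}\zeta(x)G(n\,e\cdot x)$ with $n$ large. Here $0\le\zeta\le1$ is a cutoff equal to $1$ on most of $U$, and $G$ is smooth and periodic, with $G''$ between $(1-\beta)c$ and $-\beta c$ and equal to these values on proportions close to $\beta$ and $1-\beta$ of a period.

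One \emph{step} of size $\varepsilon$ starts from a diagonal $N$ of determinant $1$ and two distinct indices. Put $\kappa'=\kappa-\varepsilon>1+\varepsilon$. First split $N$ by multiplying the first chosen entry by $1+\varepsilon$ or by $1/\kappa'$. On the set where it was increased, split again by multiplying the second chosen entry by $1/(1+\varepsilon)$ or by $\kappa'/(1+\varepsilon)$. Both segments lie in $\mathcal U$. The set where the two entries have been multiplied by $1+\varepsilon$ and $1/(1+\varepsilon)$ has a proportion arbitrarily close to
\begin{equation}\label{step}
\frac{1-1/\kappa'}{1+\varepsilon-1/\kappa'}\cdot\frac{\kappa'-1-\varepsilon}{\kappa'-1}=(1+\varepsilon)^{-p}\big(1+O(\varepsilon^2)\big).
\end{equation}
The next step is performed on this set only. The other set produced by the second splitting has proportion at least $c\,\varepsilon$.

For (a), start from $|x|^2/2$ on $(0,1)^d$, extend all perturbations periodically, and work in an eigenbasis of $M$. We can reach $M$ by finitely many steps which raise only entries with $\ell_i(M)>1$ and lower only entries with $\ell_i(M)<1$. The product of the factors $1+\varepsilon$ is then $\prod\max(1,\ell_i(M))$. Letting the largest step size tend to zero in (\ref{step}) proves (a).

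For (b), let $i,j$ attain $S$. Perform steps of size $1/n$ for all $n\ge n_0$, with $n_0$ large, raising the entries $1,\dots,i$ in cyclic order and lowering the entries $d-j+1,\dots,d$ in cyclic order. Make the perturbations and the relative errors in measure $O(n^{-2})$. The functions converge uniformly, and the limit $\Psi$ lies in $\cP$ by the weak continuity of Monge-Amp\`ere measures. By (\ref{step}), step $n$ leaves behind an open set $V_n$ with
\begin{equation}\label{Vn}
|V_n|\ge c\,n^{-p-1}.
\end{equation}
These sets are disjoint. On $V_n$ the Hessian is diagonal, with its first $i$ entries comparable to $n^{1/i}$, its last $j$ entries comparable to $n^{-1/j}$, and the others equal to $1$. The integral in (b) is therefore at least $c\sum n^{S-p-1}$, which diverges if $S\ge p$. The same example with $i=j=1$ proves (c).
\end{proof}

\subsection{Application to image morphing}

Let $f,g,\Psi$ be as in Theorem \ref{CE}. The frames of the optimal morphing from $f$ to $g$ are the densities $\rho_s$, $0\le s\le1$, obtained by pushing $f$ forward by $T_s(x)=(1-s)x+s\nabla\Psi(x)$. This is McCann's displacement interpolation \cite{Mc}, and it is the unknown in the method of Benamou and Brenier \cite{BB}. A common upper bound for $f$ and $g$ passes to $\rho_s$ \cite{Mc}. A lower bound does not, so dark regions can appear between two bright images. We can now say how large they can be.

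\begin{cor}\label{morph}
Let $\kappa^2=M_fM_g/(m_fm_g)>1$. In every dimension, for all $s\in[0,1]$ and $\varepsilon>0$,
\[
\big|\{x\in\Omega:\rho_s(x)<\varepsilon\}\big|\le2C_p\Big(\frac{2\varepsilon}{m_f}\Big)^{2/(\kappa-1)} .
\]
For every $d\ge2$ and $\kappa>1$ there are densities for which, for each $0<s<1$, the left side is at least $c\,\varepsilon^{2/(\kappa-1)}$ for all small $\varepsilon$, with $c>0$.
\end{cor}

\begin{proof}
The Jacobian of $T_s$ is
\[
J_s=\sum_I(1-s)^{d-|I|}s^{|I|}\,\Delta_I\Psi .
\]
It is a convex combination of minors, so it satisfies (\ref{tail}). By Lemma \ref{limit}, applied to the approximations $\Psi_j$, the Monge-Amp\`ere measure of $(1-s)|x|^2/2+s\Psi$ is $J_s\,dx$. Since $T_s$ is a homeomorphism of the torus, $\rho_s\circ T_s=f/J_s$ a.e. Hence
\[
|\{\rho_s<\varepsilon\}|=\int_{\{J_s>f/\varepsilon\}}J_s\,dx\le2\int_\Omega\Big(J_s-\frac{m_f}{2\varepsilon}\Big)_+dx .
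\]
As $p-1=2/(\kappa-1)$, this is the upper bound. For the lower bound, take the example of Theorem \ref{optimal}(c), with $f=F$ and $g=1$. On $V_n$ we have $J_s\ge cn$. By (\ref{Vn}), the first integral above is at least $c\sum_{n>C/\varepsilon}n^{-p}\ge c'\varepsilon^{p-1}$.
\end{proof}

For example, if the grey levels of each image vary by at most a factor $2$, then $p=3$, and the region darker than $\varepsilon$ has volume $O(\varepsilon^2)$.

\subsection{A non-periodic case}

Let $f$ and $g$ be densities on the cube $[0,1]^d$, bounded above and away from zero, with no periodicity. Reflect them evenly across the faces to obtain densities of period $2$. By uniqueness, $\Psi-|x|^2/2$ is invariant under the same reflections. So $\partial_i\Psi=x_i$ whenever $x_i\in\{0,1\}$, and by monotonicity $\nabla\Psi$ maps the cube to itself. It is therefore the Brenier map of the original problem. The principal minors are invariant under the reflections, so their averages over the cube and over the larger torus agree. Consequently, Theorem \ref{main} for coordinate subspaces and the bound of Corollary \ref{morph} hold on the cube with the same constants, up to its faces and corners.

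\section{Concluding remarks}\label{sec6}

The results of \cite{LYYZ,LL} show that stretching one direction by a factor $T$ is possible only on a volume of order $T^{-p}$. Theorems \ref{main} and \ref{optimal} show that these costs multiply exactly when several directions are stretched at once. In particular, for the problem in Theorem \ref{optimal}(a), no geometry does better than repeated lamination. The estimates use no modulus of continuity of the densities. They therefore apply uniformly to any sequence of convex potentials with two-sided determinant bounds, such as the Newton iterates of \cite{SAK} before discretization.

Two questions are left open. We have not treated the boundary of a general convex domain, where the result of \cite{Wu} suggests that the same exponent should hold for all minors, at least for smooth uniformly convex domains. It would also be useful to find a discretization of the Monge-Amp\`ere equation for which (\ref{sharp}) remains true.

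\end{document}
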